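# Estimation with Few Pairwise Observations: Sharp Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how efficient a weighted average of pairwise slopes can be in the simple linear regression model. The pairs are chosen without looking at the data, and the weights are non-negative functions of the regressor values. The errors are homoskedastic and uncorrelated. The regressor is i.i.d., continuous and sub-Gaussian, with positive density at its mean.

With $rn$ pairs and $n\to\infty$, the smallest expected loss of efficiency relative to least squares is asymptotic, as $r$ grows, to an explicit constant times $\rho^{2r}/r^3$. Here $\rho$ is the larger of the probabilities that the regressor lies above and below its mean. The bound is attained by the adjacent pairs of $r$ random shuffles of the sample. The first $r$ lags, even with optimal weights, lose order $r^{-4}$.

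The paper also determines when such an average can coincide with least squares. It gives the sharp threshold on the number of pairs in which any one observation may appear and, for large $r$, the smallest probability of failure with $rn$ pairs in total.

**Keywords:** Linear regression model, pairwise slopes, non-negative weights, efficiency bound, incomplete U-statistics.

**JEL:** C01, C13, C20.

## 1 Introduction

The paper asks a simple question: how many pairs of observations does it take to estimate a slope efficiently? Consider the model

$$y_i=\beta_0+\beta_1x_i+u_i,\qquad i=1,\dots,n. \tag{1}$$

Let $\Delta x_{ij}=x_i-x_j$, define $\Delta y_{ij}$ likewise, and let $\beta_{1,(i,j)}=\Delta y_{ij}/\Delta x_{ij}$. Given a list $G$ of pairs, the *Estimation with Pairwise Observations* (EwPO) of Chan and Mátyás (2024) uses

$$\hat\beta_1=\frac{\sum_{\{i,j\}\in G}w_{ij}\,\beta_{1,(i,j)}}{\sum_{\{i,j\}\in G}w_{ij}}. \tag{2}$$

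They consider two extreme lists, the $n-1$ adjacent pairs and all $n(n-1)/2$ pairs. Their weights include $|\Delta x_{ij}|$ and, through a quadratic loss, $\Delta x_{ij}^2$. Between the two extremes, a budget of $rn$ pairs can be spent in several ways:

- Each observation is paired with the $r$ observations preceding it. We call this the *lagged* list, $G_r^{\rm lag}$. For $r=1$ it is the non-sorted adjacent approach.
- The sample is arranged around a circle in uniformly random order, and neighbours are paired. This is done $r$ times independently, and a repeated pair is kept once. We call this the *shuffled* list, $G_r^{\rm sh}$.
- Each of the first $r$ observations is paired with every other observation. We call this the *anchored* list, $G_r^{\rm an}$.

We look for the best that can be done over all lists and weights, under two restrictions:

- The list is *non-sorted*: it is fixed, or drawn independently of the data. This is the situation when the differences in $y$ to be used must be specified in advance.
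- The weights are *non-negative* functions of the whole vector $x=(x_1,\dots,x_n)'$. The estimate then lies between the smallest and the largest listed slope.

Without either restriction the question has an easy answer. With signed weights, any connected list reproduces Ordinary Least Squares (OLS). After sorting by $x$, OLS is an average of the $n-1$ adjacent slopes with positive weights (Yitzhaki, 1996).

The full-pairwise estimator with weights $|\Delta x_{ij}|$ is the Gini regression coefficient (Olkin and Yitzhaki, 1992). The work closest to our question concerns incomplete U-statistics (Blom, 1976; Lee, 1982), where averaging a fixed kernel over $rn$ pre-specified pairs typically costs order $1/r$ in efficiency. Kong and Zheng (2021) remove this cost by choosing the pairs after sorting or clustering the data. Here the pairs are not adapted to the data, and only the weights are. This turns out to make the cost exponentially small in $r$. We are not aware of earlier bounds for this problem.

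## 2 Some Results at a Glance

The *loss* of an estimator is one minus the ratio of the OLS variance to its own variance, both conditional on $x$. Let $p$ and $q$ be the probabilities that the regressor lies above and below its mean, and let $\rho=\max(p,q)$. Let $f$ be the density of the standardised regressor at zero.

Under the assumptions of Section 3.1, as $n\to\infty$ and then $r\to\infty$, the expected loss behaves as in Table 1.

| List with at most $rn$ pairs | Weights | Expected loss |
|---|---|---|
| Lagged or shuffled | Best fixed function of $(x_i,x_j)$, as in Section 3.3 | $1/(2r+1)$ |
| Lagged | Best function of $x$ | Of exact order $r^{-4}$ |
| Shuffled | Best function of $x$ | $\sim (p^{2r+3}+q^{2r+3})/(4f^2r^3)$ |
| Any non-sorted list | Any function of $x$ | Asymptotically no smaller than the previous row |

*Table 1: Loss of efficiency with non-negative weights.*

For a normal regressor the optimal loss is asymptotic to $\pi4^{-r}/(8r^3)$. Two further results concern the event that the loss is exactly zero, so that EwPO reproduces OLS.

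1. Suppose no observation may appear in more than $2r$ pairs. OLS can then be reproduced with probability tending to one if and only if $n\rho^{2r}/r\to0$. Shuffling attains this threshold.
2. Suppose only the total of $rn$ pairs is restricted. The smallest limiting probability of failure is then $(1+O(1/r))(p^r+q^r)$. Anchoring attains it.

## 3 Some Analytical Results

### 3.1 Notations and Definitions

Two observations forming a listed pair are *partners*, and $d_i$ is the number of partners of $i$. All lists are non-empty and non-sorted, and $r$ is a positive integer. For a random list, variances are also conditional on the list. Consider the following assumptions.

**Assumption 1.** $E(u\mid x)=0$ and $\operatorname{Var}(u\mid x)=\sigma_u^2I_n$, with $0<\sigma_u^2<\infty$.

**Assumption 2.** The $x_i$ are i.i.d. with a continuous distribution function $F$ and finite variance.

An increasing affine transformation of $x$ does not change the attainable losses, so we set $Ex_i=0$ and $Ex_i^2=1$. Thus $q=F(0)$ and $p=1-q$.

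**Assumption 3.** $F$ is differentiable at $0$, and $f=F'(0)>0$.

**Assumption 4.** $E\exp(\gamma x_i^2)<\infty$ for some $\gamma>0$.

The normal and uniform regressors simulated by Chan and Mátyás satisfy Assumptions 2 to 4. Throughout, $c$ and $C$ denote positive constants that depend only on $F$ and may change from line to line.

### 3.2 Optimal Weights

Let $e_i$ be the $i$th unit vector and $z=x-\bar x\mathbf 1$. Set $a=\sum_G w_{ij}(e_i-e_j)/\Delta x_{ij}$. Then $a'\mathbf 1=0$, and Equation (2) reads $\hat\beta_1=a'y/a'z$. The estimator is conditionally unbiased, and its efficiency is

$$\frac{\operatorname{Var}(\hat\beta_1^{\rm OLS}\mid x)}{\operatorname{Var}(\hat\beta_1\mid x)}=\frac{(a'z)^2}{\|a\|^2\|z\|^2}. \tag{3}$$

As the non-negative weights vary, $a$ ranges over the convex cone $\mathcal C$ generated by the vectors $e_i-e_j$ with $\{i,j\}\in G$ and $x_i>x_j$. Its polar cone is

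$$\mathcal K=\{v: v_i\le v_j\text{ whenever }\{i,j\}\in G\text{ and }x_i>x_j\}.$$

Let $\Pi$ be the Euclidean projection onto $\mathcal K$. By Moreau's (1962) decomposition, every vector is the orthogonal sum of its projections onto a closed convex cone and onto the polar cone. Hence $z=a^*+\Pi z$, where $a^*$ is the projection of $z$ onto $\mathcal C$. We have $a^*\ne0$ because $z\notin\mathcal K$.

For $a\in\mathcal C$ we have $a'z\le a'a^*\le\|a\|\|a^*\|$, with equality at $a=a^*$. The smallest loss available on the list is therefore

$$L(G)=\frac{\|\Pi z\|^2}{\|z\|^2}. \tag{4}$$

Optimal weights are obtained from one non-negative least squares problem,

$$\min_{w\ge0}\Big\|z-\sum_{G}w_{ij}\frac{e_i-e_j}{\Delta x_{ij}}\Big\|^2 ,$$

which requires no knowledge of $F$. Moreover, $L(G)=0$ if and only if $z\in\mathcal C$. Equivalently, some non-negative weights make (2) equal to OLS for every $y$.

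**Remark 1.** All listed slopes are non-negative exactly when $-y\in\mathcal K$, and the polar of $\mathcal K$ is $\mathcal C$. The bounds below thus apply to every linear unbiased estimator that is non-negative whenever all listed slopes are.

### 3.3 Weights Depending on the Pair Only

We start with a benchmark, which follows from the usual variance calculation for incomplete U-statistics. Let $w_{ij}=w(x_i,x_j)$ for a fixed symmetric function $w\ge0$. Define $g(s,t)=w(s,t)/(s-t)$ and $g_1(s)=Eg(s,x_2)$, and suppose that $0<Eg(x_1,x_2)^2<\infty$.

In the lagged and shuffled lists, no observation has more than $d=2r$ partners, and all but $o_p(n)$ have exactly $d$. The coefficient $a_i$ is the sum of $g(x_i,x_j)$ over the partners of $i$. The terms $(a_i,x_i)$ split into a bounded number of i.i.d. families, so the Law of Large Numbers gives

$$n^{-1}a'z\overset{p}{\to}d\,E[x_1g_1(x_1)],\qquad n^{-1}\|a\|^2\overset{p}{\to}d\,Eg^2+d(d-1)Eg_1^2 .$$

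Since $g$ is antisymmetric, $Eg^2-2Eg_1^2=E[g(x_1,x_2)-g_1(x_1)+g_1(x_2)]^2\ge0$. By the Cauchy–Schwarz inequality, the limit of (3) is at most $d/(d+1)$. The limiting loss is thus at least $1/(2r+1)$, with equality for $w_{ij}=\Delta x_{ij}^2$.

### 3.4 A Lower Bound for Every List

Call an observation *trapped* if it is above the population mean but below all its partners, or below that mean but above all its partners. In the first case every $a\in\mathcal C$ has $a_i\le0$, whereas OLS gives the observation a positive coefficient in large samples. The second case is symmetric. With $k$ partners, the expected cost of this mismatch is

$$\ell(k)=\int_0^\infty s^2\{1-F(s)\}^k\,dF(s)+\int_{-\infty}^0s^2F(s)^k\,dF(s).$$

**Proposition 1.** *Under Assumptions 1 and 2, for fixed $r$, any lists $G_n$ with at most $rn$ pairs satisfy*

$$\liminf_{n\to\infty}EL(G_n)\ge\ell(2r).$$

*If Assumption 3 also holds, then as $r\to\infty$,*

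$$\ell(2r)\sim\frac{p^{2r+3}+q^{2r+3}}{4f^2r^3}.$$

*Proof.* See the Appendix.

For a uniform regressor, $\ell(k)=6\cdot2^{-k}/\{(k+1)(k+2)(k+3)\}$. The bounds for $r=1,2,3$ are $1/40$, $1/560$ and $1/5376$.

### 3.5 Can the Bound Be Attained?

#### 3.5.1 Case 1: Shuffled Pairs

Proposition 1 counts only obstructions that involve a single observation. Our main result is that, after shuffling, all other obstructions together are exponentially less important.

**Proposition 2.** *Under Assumptions 1 to 4, for every sufficiently large fixed $r$,*

$$\limsup_{n\to\infty}EL(G_r^{\rm sh})\le(1+Ce^{-cr})\,\ell(2r).$$

*Proof.* See the Appendix.

Propositions 1 and 2 determine the smallest expected loss over all non-sorted lists as $r\to\infty$, including the leading constant.

#### 3.5.2 Case 2: Lagged Pairs

Adding lags is the most obvious way to enlarge the adjacent list. It gives almost every observation as many partners as shuffling does, yet the outcome is very different.

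**Proposition 3.** *Under Assumptions 1 to 4, for every fixed $r\ge1$,*

$$cr^{-4}\le\liminf_{n\to\infty}EL(G_r^{\rm lag})\le\limsup_{n\to\infty}EL(G_r^{\rm lag})\le Cr^{-4}.$$

*Proof.* See the Appendix.

**Remark 2.** The exponent has a simple explanation. Non-negative weights can link distant observations only through chains of partners along which $x$ increases. Such a chain has at most order $r$ steps, and so spans order $r^2$ observations. Imbalances of order $r^2$ in the partial sums of $x$ can therefore be offset, and these build up over order $r^4$ observations. The loss is like that of fitting a separate intercept every $r^4$ observations.

### 3.6 And the Intercept?

Take $\hat\beta_0=\bar y-\hat\beta_1\bar x$, with $x$ in its original units. Since $a'\mathbf 1=0$, its conditional variance is $\sigma_u^2/n+\bar x^2\operatorname{Var}(\hat\beta_1\mid x)$. Its loss relative to OLS is therefore no larger than that of the slope.

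## 4 Reproducing Least Squares

We now ask for more: that OLS itself be a weighted average of the listed slopes. The answer depends on how the pairs are rationed.

### 4.1 Case 1: A Limit on the Pairs per Observation

**Proposition 4.** *Let Assumptions 1 to 4 hold, let $r=r_n$, and set $\lambda_n=n\rho^{2r}/r$.*

*(a) If $\lambda_n\to0$, then $P\{L(G_r^{\rm sh})=0\}\to1$.*

*(b) For any lists $G_n$ in which no observation has more than $2r$ partners,*

$$P\{L(G_n)=0\}\le\frac{C}{C+\lambda_n}+o(1).$$

*Proof.* See the Appendix.

The condition $\lambda_n\to0$ is equivalent to $2r-\log_{1/\rho}(n/\log n)\to\infty$. When the mean of the regressor equals its median, $\lceil\frac12\log_2n\rceil$ shuffles suffice.

### 4.2 Case 2: A Limit on the Total Number of Pairs

Proposition 4 might suggest that order $n\log n$ pairs are necessary. This is not so when a few observations may be used very often.

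**Proposition 5.** *Let Assumptions 1 to 3 hold, and let $r$ be fixed.*

*(a) Any lists $G_n$ with at most $rn$ pairs satisfy $\liminf_{n\to\infty}P\{L(G_n)>0\}\ge p^r+q^r$.*

*(b) The anchored list satisfies $\limsup_{n\to\infty}P\{L(G_r^{\rm an})>0\}\le(1+C/r)(p^r+q^r)$.*

*Proof.* See the Appendix.

### 4.3 Implications

For a large fixed $r$, the two criteria lead to different lists. Shuffling nearly minimises the expected loss, but it reproduces OLS with probability tending to zero. Anchoring nearly minimises the probability of any loss at all.

On the shuffled list, the exponential gain requires weights that use information from outside the pair. By Section 3.3, no fixed function $w(x_i,x_j)$ satisfying the moment condition there can deliver it.

## 5 Conclusion

With $rn$ non-sorted pairs and non-negative weights based on the regressor, the loss of EwPO can be reduced from $1/(2r+1)$ to an explicit multiple of $\rho^{2r}/r^3$, and no further. The results concern a single i.i.d. regressor under Assumptions 1 to 4.

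The bound is shown to be sharp only as $r$ grows, and the proofs make no attempt to obtain useful constants for small samples. For the adjacent list with a uniform regressor, for example, we show only that the smallest expected loss is asymptotically between $1/40$ and $1/3$. Its exact value, and the case of several regressors, remain open.

## Mathematical Appendix

### Preliminaries

View $G$ as a graph. A set $B$ is a *lower set* if, whenever $i\in B$, it contains every partner $j$ of $i$ with $x_j<x_i$. *Upper sets* are defined symmetrically. Write $\partial H$ for the set of observations outside $H$ with a partner in $H$, and $Q$ for the quantile function of $F$.

An *increasing chain* is a path in $G$ along which $x$ increases. If such a chain leads from $j$ to $i$, then $e_i-e_j\in\mathcal C$. Hence a vector with zero sum belongs to $\mathcal C$ whenever its negative coordinates (*supplies*) can be shipped to its positive coordinates (*demands*) along increasing chains.

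In the other direction,

$$L(G)>0\quad\text{if some }x_i>\bar x\text{ lies below all its partners}, \tag{5}$$

because then $e_i\in\mathcal K$ and $z'e_i>0$. The mirror image of (5) also holds.

The first lemma collects standard facts on isotonic regression (Robertson, Wright and Dykstra, 1988).

**Lemma 1.** *Let $\xi\in\mathbb R^n$ and $v=\Pi\xi$.*

*(a) $\Pi(\xi+t\mathbf 1)=v+t\mathbf 1$ for all $t$, $\sum v_i=\sum\xi_i$, and $\max|v_i|\le\max|\xi_i|$.*

*(b) For every $t$, each connected component $B$ of $\{i:v_i>t\}$ is a lower set with $\sum_Bv_i=\sum_B\xi_i$. The same holds for $\{i:v_i<t\}$, with upper sets.*

*Proof.* The cone $\mathcal K$ is preserved by adding constants and by clipping all coordinates to an interval, which gives (a).

For (b), a partner $j$ of $i\in B$ with $x_j<x_i$ has $v_j\ge v_i>t$, so $j\in B$. All constraints between $B$ and its complement are slack. Hence $v\pm\varepsilon\mathbf 1_B\in\mathcal K$ for small $\varepsilon$, and the first-order condition gives the equality. ∎

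By part (a), $\|\Pi x\|^2=\|\Pi z\|^2+n\bar x^2$. Since $0\le L\le1$ and $\|z\|^2/n\to1$ in $L^1$, Equation (4) gives, uniformly over lists,

$$EL(G)=n^{-1}E\|\Pi x\|^2+o(1). \tag{6}$$

Moreau's decomposition also gives

$$\|x\|^2-\|x-h\|^2\le\|\Pi x\|^2\le\|x-a\|^2\qquad(h\in\mathcal K,\ a\in\mathcal C). \tag{7}$$

### Proof of Proposition 1

Set $h_i=x_i$ if $i$ is trapped, and $h_i=0$ otherwise. If $i$ and $j$ are partners and $x_i>x_j$, then $h_i\le0\le h_j$. Thus $h\in\mathcal K$, and (7) gives $\|\Pi x\|^2\ge\|h\|^2$.

Given the list, $Eh_i^2=\ell(d_i)$. The function $\ell$ is convex and decreasing, and $\sum d_i\le2rn$. Hence $E\|\Pi x\|^2\ge n\ell(2r)$, and (6) proves the first claim.

For the second, the first integral in $\ell(k)$ equals $\int_0^pQ(q+s)^2(p-s)^k\,ds$. The range $s>\varepsilon$ contributes at most $(p-\varepsilon)^k$. By Assumption 3, $Q(q+s)\sim s/f$ as $s\downarrow0$. The integral is therefore asymptotic to

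$$f^{-2}\int_0^ps^2(p-s)^k\,ds=\frac{2p^{k+3}}{f^2(k+1)(k+2)(k+3)}.$$

The second integral is treated in the same way. Set $k=2r$ to finish. ∎

### Two Lemmas on the Shuffled List

Write $d=2r$. The next lemma uses the standard union-bound argument for expansion in random graphs (see Hoory, Linial and Wigderson, 2006).

**Lemma 2.** *Let $c_0=2^{-49}$ and $16\le d=d_n\le\log^2n$. With probability tending to one, $G_r^{\rm sh}$ has the following properties.*

*(E1) $d-2\le d_i\le d$ for all $i$.*

*(E2) $|\partial H|\ge\frac34d|H|$ whenever $|H|\le c_0n/d$.*

*(E3) Any two disjoint sets, each of size at least $2n/\sqrt d$, are joined by a listed pair.*

*Moreover, $P(d_1<d)\to0$.*

*Proof.* Fix $H$ of size $h\le c_0n/d$. In each circle, ask in turn for the successor and the predecessor of each member of $H$. This makes $dh$ queries.

Skip a query if its answer has already been revealed in that circle. Call any other query *wasted* if its answer lies in $H$ or repeats an earlier answer. Let $W$ be the number of wasted queries. Each skipped query is caused by a distinct wasted one, so $|\partial H|\ge dh-2W$.

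When $k$ arcs of a circle have been revealed, they form $n-k$ directed paths, counting isolated points. These paths are in uniformly random circular order, so the next answer is uniform over $n-k-1$ possibilities. For large $n$, the conditional probability of waste is thus at most

$$\frac{(d+1)h}{n-2h-1}\le\zeta:=\frac{2dh}{n}.$$

Taking $h=1$ gives $P(d_1<d)\le2d^2/n$ and $P(d_1<d-2)\le d^2(2d/n)^2$. This proves (E1) and the last claim.

In general, $P(W\ge dh/8)\le2^{dh}\zeta^{dh/8}$. Since $\binom nh\le(2ed/\zeta)^h$, the probability that (E2) fails at size $h$ is at most

$$\big(2ed\,2^d\zeta^{d/8-1}\big)^h\le(4\zeta^{1/16})^{dh}.$$

This is at most $2^{-h}$, and it tends to zero for each fixed $h$. Its sum over $h$ therefore tends to zero.

For (E3), fix disjoint sets $A$ and $B$ of size $k=\lceil2n/\sqrt d\rceil$. Reveal the successors of the members of $A$ one at a time. Until one lands in $B$, each does so with conditional probability at least $k/n$. All $r$ circles fail with probability at most $e^{-rk^2/n}\le e^{-2n}$, and there are at most $4^n$ choices of $(A,B)$. ∎

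Let $\kappa=d^{2/3}$, and let $\xi_i$ be $x_i$ clipped to $[-\kappa,\kappa]$. Given $\tau>0$, a connected set $B$ with $2\le|B|\le n/2$ is a *blockage* if either

- $B$ is a lower set and $\sum_B\xi_i\ge-\tau|B|$, or
- $B$ is an upper set and $\sum_B\xi_i\le\tau|B|$.

Let $N$ be the number of observations that belong to some blockage. The next lemma says that they are much rarer than trapped observations. It parallels the fact that isolated vertices are the main obstacle to perfect matchings in random bipartite graphs (Erdős and Rényi, 1964).

**Lemma 3.** *Under Assumptions 2 and 3 there are $\tau>0$, $\theta\in(0,\rho)$ and $d_0$, depending only on $F$, with the following property. If $d_0\le d=d_n\le\log^2n$, there are events $A_n$ on which (E1) to (E3) hold, such that $P(A_n)\to1$ and $E(N\mathbf 1_{A_n})\le n\theta^d$.*

*Proof.* Let $m=-2\int_0^{1/2}Q=2\int_{1/2}^1Q>0$. Choose $\tau\le m/4$ so small that

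$$P(x_1>-4\tau)^{3/2}<p,\qquad P(x_1<4\tau)^{3/2}<q.$$

By Assumption 3, we also have $P(x_1\ge2\tau)<p$ and $P(x_1\le-2\tau)<q$. Take $\theta<\rho$ larger than all four left-hand sides.

Condition on a list satisfying (E1) to (E3), and take $d$ large enough that $\kappa>4\tau$. We treat lower sets; upper sets are symmetric. Write $p_1=P(x_1\ge2\tau)$ and $p_2=P(x_1>-4\tau)$.

For a lower blockage $B$, put $H=\{i\in B:x_i>-4\tau\}$, $h=|H|$ and $s=|B|$. Then $-\tau s\le\kappa h-4\tau(s-h)$, so

$$s\le Mh,\qquad M=\Big\lceil\frac{\kappa+4\tau}{3\tau}\Big\rceil=O(d^{2/3}).$$

In particular $h\ge1$. Since $B$ is a lower set,

$$x_j>-4\tau\quad\text{for every }j\in\partial H\setminus B. \tag{8}$$

A given observation belongs to at most $d^{2s}$ connected sets of size $s$, as is seen by walking around a spanning tree. For a given $h$, it therefore lies in $B$ for at most $\sum_{s\le Mh}(2d^2)^s\le(2d)^{2Mh}$ candidates $(B,H)$. Note that $M\log d=o(d)$. There are four cases.

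*(i) $h=1$.* If $H=\{i\}$, then $\xi_i\ge4\tau(s-1)-\tau s\ge2\tau$. At least $d-2-M$ partners of $i$ lie outside $B$, and each of them exceeds $2\tau$. A given observation lies in such a blockage with probability at most

$$(2d)^{2M}p_1^{\,d-2-M}=o(\theta^d)\qquad(d\to\infty).$$

*(ii) $2\le h\le c_0n/d$.* By (E2), $|\partial H\setminus B|\ge(\frac34d-M)h$. By (8), the corresponding probability is at most

$$\sum_{h\ge2}\big\{(2d)^{2M}p_2^{\,3d/4-M}\big\}^h=\big(p_2^{3/2}+o(1)\big)^d=o(\theta^d).$$

*(iii) $h>c_0n/d$ and $s\le c_1n$, for a constant $c_1$ chosen below.* Apply (E2) to a subset of $H$ of size $\lfloor c_0n/d\rfloor$. For large $n$ this gives $|\partial H\setminus B|\ge(c_0/2-c_1)n$. There are at most $(2e/c_1)^{c_1n}$ candidates $(B,H)$. The probability that any such blockage exists is thus at most

$$(2e/c_1)^{c_1n}\,p_2^{(c_0/2-c_1)n}.$$

Fix $c_1>0$, depending only on $F$, so small that this tends to zero.

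*(iv) $c_1n<s\le n/2$.* With probability tending to one, $\|x\|^2\le2n$ and the mean of the lowest $\lfloor n/2\rfloor$ regressor values is at most $-m/2$. We show that on this event no such blockage exists.

Let $B^*$ consist of the $s$ lowest observations. No pair joins $B\setminus B^*$ to $B^*\setminus B$, because $B$ is a lower set. These two sets have the same size, which by (E3) is below $2n/\sqrt d$. By the Cauchy–Schwarz inequality, the means of $\xi$ over $B$ and $B^*$ differ by at most $3d^{-1/4}/c_1$.

The mean of $\xi$ over $B^*$ is at most its mean over the lowest $\lfloor n/2\rfloor$ observations. Using $|x_i-\xi_i|\le x_i^2/\kappa$, we obtain

$$\frac1s\sum_B\xi_i\le-\frac m2+\frac6\kappa+\frac{3}{c_1d^{1/4}}<-\tau$$

for large $d$. So $B$ is not a blockage.

Let $A_n$ be the event that (E1) to (E3) hold and that there is no lower or upper blockage of type (iii) or (iv). Summing the bounds in (i) and (ii) over the observations proves the lemma. ∎

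### Proof of Proposition 2

Fix $d\ge d_0$. Let $v=\Pi\xi$, and let $T$ be the set of trapped observations. By Lemma 1, $|v_i|\le\kappa$.

Suppose that $t\ge0$ and that $\{i:v_i>t\}$ has at most $n/2$ elements. By Lemma 1(b), each of its components is either a blockage or a single trapped observation with $v_i=\xi_i$. The same statement holds for $\{i:v_i<-t\}$. We use this fact twice.

First take $t=0$. At least one of the two sets has at most $n/2$ elements, so

$$\min\Big(\sum v_i^+,\sum v_i^-\Big)\le\kappa(|T|+N).$$

Since $\sum v_i=n\bar\xi$, it follows that

$$t^*:=\frac2n\sum|v_i|\le\frac{4\kappa(|T|+N)}{n}+2|\bar\xi|. \tag{9}$$

Now take $t=t^*$. By Markov's inequality both sets have at most $n/2$ elements, so

$$\|v\|^2\le\sum_{i\in T}x_i^2+\kappa^2N+n\,t^{*2}. \tag{10}$$

The first term has expectation $nE\ell(d_1)=n\{\ell(d)+o(1)\}$, by Lemma 2. The second is controlled by Lemma 3. For the third we bound the three parts of (9):

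- Given a list satisfying (E1), $|T|/n$ has mean at most $\rho^{d-2}$. Its variance is at most $(d^2+1)/n$, since trapping events at graph distance above two are independent.
- By Lemma 3, $E\{(N/n)^2\mathbf 1_{A_n}\}\le\theta^d$.
- We have $E\bar\xi^2\to(E\xi_1)^2\le\eta$, where $\eta:=E(x_1-\xi_1)^2=O\{\exp(-\gamma d^{4/3}/2)\}$ by Assumption 4.

Outside $A_n$, use $\|v\|^2\le n\kappa^2$. Then (10) gives

$$\limsup_nn^{-1}E\|v\|^2\le\ell(d)+C\big(\kappa^2\theta^d+\kappa^2\rho^{2d}+\eta\big).$$

By Proposition 1, $\ell(d)\ge c\rho^d/d^3$ for large $d$, so the remainder is at most $Ce^{-cd}\ell(d)$.

Finally, projections are contractions, so $\|\Pi x\|\le\|v\|+\|x-\xi\|$. Also $E\|x-\xi\|^2=n\eta$. Minkowski's inequality and (6) give the result. ∎

### Proof of Proposition 3

**Lower bound.** Extend $(x_i)$ to an i.i.d. sequence indexed by all integers. For an integer $m\ge1$, let

$$\phi_i=m^{-2}\sum_j(m-|j|)^+x_{i+j}.$$

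Then $E(x_i-\phi_i)^2\le1-1/m$. Each increment $\phi_{i+1}-\phi_i$ is a sum of $2m$ independent terms with coefficients $\pm m^{-2}$, so its $L^4$ norm is at most $Cm^{-3/2}$.

Let $h_i$ be the largest $\phi_j$ over the observations $j$ reachable from $i$ by an increasing chain, including $i$ itself. If $i$ and $j$ are partners with $x_i>x_j$, everything reachable from $i$ is reachable from $j$. Hence $h\in\mathcal K$.

Let $R_i$ be the largest number of steps in an increasing chain starting at $i$. Then $P(R_i\ge k)\le(2r)^k/k!$, which is at most $2^{-k}$ for $k\ge12r$. Each further step extends the possible range of indices by $r$ on either side, which involves $2r$ more increments of $\phi$. By Hölder's inequality,

$$\|h_i-\phi_i\|_{L^2}\le\sum_{k\ge1}P(R_i\ge k)^{1/4}\cdot2r\cdot Cm^{-3/2}\le C_1r^2m^{-3/2},$$

where $C_1$ depends only on $F$. For $m=\lceil16C_1^2r^4\rceil$, this gives

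$$\|x_i-h_i\|_{L^2}\le1-\frac1{2m}+\frac1{4m}=1-\frac1{4m}.$$

By (7), $E\|\Pi x\|^2\ge n/(4m)$, and (6) gives the lower bound.

**Upper bound.** Since $L\le1$, we may assume that $r$ is large. Let $\delta=Ex_1^+/10$ and $\omega=P(|x_1|\le\delta)$, which is positive by Assumption 3. Call an observation *low* if $x_i<-\delta$, *high* if $x_i>\delta$, and *middle* otherwise. Cut the sample into consecutive parts at three levels:

- A *group* has $g=\lfloor r/2\rfloor$ observations. Observations in the same or neighbouring groups are partners.
- A *block* has $k=\lfloor\omega g/8\rfloor$ groups. Its size $b=kg$ is of order $r^2$.
- A *stretch* has $2^J$ blocks, where $b/2<2^J\le b$. Its size $\Lambda\le b^2$ is of order $r^4$.

*Step 1: most stretches are regular.* Call a stretch *regular* if it has two properties.

1. In each group, $|\sum x_i|\le\delta g$. Also, the sum of $|x_i|$ is at least $8\delta g$ over its low observations, and likewise over its high ones.
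2. From any group to any group in the same or a neighbouring block, there is an increasing chain of middle observations.

The two sums in the first property have expectations of at least $9\delta g$. By Chernoff's bound, that property fails for a given group with probability at most $Ce^{-cg}$.

For the second, start at level $-\delta$ and pass through the at most $2k$ groups concerned. In each, take the smallest observation above the current level, stopping at level $\delta$ if there is no middle one. On the scale $F(x)$, each increment is conditionally stochastically dominated by an exponential variable of rate $g$. Failure requires the increments to total $\omega$. By the exponential Markov inequality, this has probability at most $2^{2k}e^{-\omega g/2}\le e^{-\omega g/4}$.

A stretch involves only polynomially many such events in $r$. It is therefore irregular with probability at most $Ce^{-cr}$.

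*Step 2: balanced pieces.* A *piece* $I$ is an interval of blocks obtained by halving a stretch zero or more times. Let $z^I$ equal $x_i-\bar x_I$ on $I$ and zero elsewhere, where $\bar x_I$ is the mean over $I$. Call $I$ *balanced* if the partial sums of $z^I$ at the ends of its blocks are at most $5\delta b$ in absolute value. A single block is always balanced.

We claim that $z^I\in\mathcal C$ for every balanced piece of a regular stretch. Since $|\bar x_I|\le\delta$, the low observations in each group supply at least $7\delta g$, and the high ones demand at least $7\delta g$. The middle observations of a group have $\sum|z_i^I|\le2\delta g$. Settle these within the group, by shipping from low to middle and from middle to high. Each block retains supply and demand of at least $5\delta b$ each.

Let $S_t$ and $D_t$ be the remaining supply and demand in the first $t$ blocks. Balance gives $|S_t-D_t|\le5\delta b$, and hence $S_t\le D_{t+1}$ and $D_t\le S_{t+1}$. Matching supply to demand in the order of the indices therefore links only identical or neighbouring blocks. The second regularity property provides an increasing chain for each such shipment from a low to a high observation. This proves the claim.

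*Step 3: the cost.* In each regular stretch, keep halving the unbalanced pieces until all pieces are balanced. Let $a\in\mathcal C$ be the sum of $z^I$ over the final pieces of all regular stretches. A final piece contributes $|I|\bar x_I^2$ to $\|x-a\|^2$.

A piece at depth $j$ has size at most $2^{-j}b^2$. The partial sums of $z^I$ are at most twice the largest absolute partial sum of $x$ on $I$. By Doob's maximal inequality for eighth moments, the piece is unbalanced with probability at most $C|I|^4/b^8\le C2^{-4j}$.

A piece at depth $j\ge1$ can be final only if its parent is unbalanced, and $E(|I|\bar x_I^2)^2\le C$. By the Cauchy–Schwarz inequality, the expected contribution of the final pieces of one stretch is at most

$$1+C\sum_{j\ge1}2^j2^{-2j}\le C.$$

On an irregular stretch $a=0$, which costs at most $C\Lambda e^{-cr}\le C$ in expectation. The observations left over after the last full stretch cost at most $\Lambda$. Thus $E\|x-a\|^2\le Cn/\Lambda+\Lambda$, and (6) and (7) complete the proof. ∎

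### Proof of Proposition 4

Let $d=2r$ and $\varepsilon_n=n^{-1/3}$, so that $P(|\bar x|\le\varepsilon_n)\to1$.

**(a)** Adding pairs cannot increase $L$. By discarding circles, we may therefore assume that $d\le\log^2n$, while keeping $\lambda_n\to0$. This condition implies $d\ge c\log n$ and $n\theta^d\to0$.

By Assumption 4, $nP(|x_1|>\kappa)\to0$. By this and Lemma 3, with probability tending to one, $\xi=x$ and there are no blockages.

Given a list satisfying (E1), the expected number of observations above $-\varepsilon_n$ and below all their partners is

$$\sum_i\frac{\{1-F(-\varepsilon_n)\}^{d_i+1}}{d_i+1}\le\frac{n(\rho+C\varepsilon_n)^{d-1}}{d-1}=O(\lambda_n).$$

So with probability tending to one there is no such observation. Likewise, there is none below $\varepsilon_n$ and above all its partners.

Suppose that all these events occur, that $\varepsilon_n<\tau$, and that $v=\Pi z\ne0$. Since $\sum v_i=0$, both $\{i:v_i>0\}$ and $\{i:v_i<0\}$ are non-empty. One of them, say the first, has at most $n/2$ elements.

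By Lemma 1, any of its components is a lower set on which the mean of $x$ exceeds $\bar x\ge-\varepsilon_n$. It is thus a blockage or a single observation of the kind just excluded. This contradiction shows that $L=0$.

**(b)** By symmetry take $p=\rho$. Along any subsequence with $d>\log^2n$ we have $\lambda_n\to0$ and the claim is trivial, so assume $d\le\log^2n$. Let $p_n=1-F(\varepsilon_n)$, so that $(p_n/p)^{d+1}\to1$.

Condition on the list. Give each observation its own auxiliary partners, with independent values drawn from $F$, until it has exactly $d$ partners. Let $I_i$ indicate that $x_i$ exceeds $\varepsilon_n$ and lies below all these $d$ partners. Put $X=\sum_{i\le n}I_i$. Then $EI_i=p_n^{d+1}/(d+1)$, and $EX\ge\lambda_n/7$ for large $n$.

If $i$ and $j$ are partners, then $I_iI_j=0$. If they are not partners and have no common partner, the indicators are independent. In the remaining case they have $m\ge1$ common partners, and

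$$EI_iI_j=\int_0^{p_n}\!\!\int_0^{p_n}(st)^{d-m}\min(s,t)^m\,ds\,dt\le\frac{4p_n^{2d-m+2}}{(d+1)^2},$$

where we used $\min(s,t)\le\sqrt{st}$.

Now $d/m\le1+d-m$, and $(1+k)p^k\le1/q$ for all integers $k\ge0$. Hence $p_n^{d-m}\le m/(dq)$. For fixed $i$, the numbers of common partners sum over $j$ to at most $d^2$. The terms above therefore sum to at most $(4/q)EI_i$, and $\operatorname{Var}X\le(1+4/q)EX$.

By the Cauchy–Schwarz inequality,

$$P(X=0)\le\frac{\operatorname{Var}X}{\operatorname{Var}X+(EX)^2}\le\frac C{C+\lambda_n}.$$

By (5), $X>0$ and $\bar x\le\varepsilon_n$ together imply $L>0$. ∎

### Proof of Proposition 5

**(a)** We use the sunflower lemma of Erdős and Rado (1960). It states that, given $M$ and $k$, every sufficiently large family of distinct sets of size at most $M$ contains $k$ sets whose pairwise intersections all equal one set, the *kernel*.

Condition on the list, and let $M=4r(r+1)$. Call an observation *heavy* if it has at least $M$ partners, and *light* otherwise. At most $n/\{2(r+1)\}$ observations are heavy. At most $rn/(r+1)$ light observations have more than $r$ heavy partners. So at least $n/\{2(r+1)\}$ light observations have at most $r$ heavy partners.

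For each of these, form the set consisting of the observation (its *centre*) and its partners. These sets have size at most $M$, and each occurs at most $M$ times. The lemma yields $k_n$ of them with a common kernel, where $k_n\to\infty$ depends only on $n$ and $r$.

Once $k_n>M$, every element of the kernel is heavy. The kernel thus contains no centre and has at most $r$ elements.

Fix a small $\varepsilon>0$. For each selected set, consider the event that its centre lies in $(\varepsilon,2\varepsilon)$ and its other elements outside the kernel exceed $2\varepsilon$. These events are independent, and by Assumption 3 their probabilities are bounded away from zero. So one of them occurs with probability tending to one. If, in addition, the whole kernel exceeds $2\varepsilon$ and $\bar x\le\varepsilon$, then $L>0$ by (5).

The mirror argument applies when the whole kernel lies below $-2\varepsilon$. For a non-empty kernel the two situations are disjoint. For an empty kernel the failure probability tends to one. In either case,

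$$P(L>0)\ge P(x_1>2\varepsilon)^r+P(x_1<-2\varepsilon)^r-o(1).$$

Let $n\to\infty$ and then $\varepsilon\to0$.

**(b)** We may assume that $r$ is large. With probability $p^r+q^r$, all anchors lie on one side of zero. Otherwise, let $h_-<0<h_+$ be the anchor values nearest to zero on each side. With conditional probability tending to one, $h_-<\bar x<h_+$. Define

$$Z=\sum_iz_i^+,\qquad Z_-=\sum_{h_-<x_i<\bar x}|z_i|,\qquad Z_+=\sum_{\bar x<x_i<h_+}z_i.$$

Any supply of $z$ can be shipped through the anchor $h_+$ to any demand at or above $h_+$. Any supply at or below $h_-$ can be shipped through the anchor $h_-$ to any demand.

Suppose $Z_-+Z_+\le Z$. Ship the supply $Z_-$ to the demands at or above $h_+$, which total $Z-Z_+$. Then use the remaining supply to meet all remaining demand. Thus $z\in\mathcal C$.

Put $s=q-F(h_-)$ and $t=F(h_+)-q$. By the Law of Large Numbers, $(Z_-+Z_+)/Z\to\psi_-(s)+\psi_+(t)$, where

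$$\psi_-(s)=\frac{\int_0^s|Q(q-v)|\,dv}{Ex_1^+},\qquad\psi_+(t)=\frac{\int_0^tQ(q+v)\,dv}{Ex_1^+}.$$

Let $R$ be the compact set of $(s,t)\in[0,q]\times[0,p]$ with $\psi_-(s)+\psi_+(t)\ge1$. Using the joint density of $(s,t)$, we obtain

$$\limsup_nP(L>0)\le p^r+q^r+\iint_Rr(r-1)(1-s-t)^{r-2}\,ds\,dt. \tag{11}$$

The functions $\psi_\pm$ vanish at zero and satisfy $\psi_-(q)=\psi_+(p)=1$. They are strictly convex, because $F$ is continuous. Hence $s/q+t/p\ge1$ on $R$, with equality only at $(q,0)$ and $(0,p)$. Fix a small $\varepsilon>0$ and split $R$ into three parts.

- Where $s,t\ge\varepsilon$, compactness gives $1-s-t\le\rho-\varepsilon'$ for some $\varepsilon'>0$. This part contributes $O(\rho^r/r)$.
- Where $t\le\varepsilon$, Assumption 3 gives $\psi_+(t)\le Ct^2$. Since $\psi_-(s)\le s/q$, we get $q-s\le Ct^2$, and so $1-s-t\le p-t/2$. This part contributes at most $Cr^2\int_0^\varepsilon t^2(p-t/2)^{r-2}dt=O(p^r/r)$.
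- Where $s\le\varepsilon$, the contribution is likewise $O(q^r/r)$.

Substituting these bounds into (11) completes the proof. ∎
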